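\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{obs}{Observation}
\newcommand{\Xf}{\mathbb{X}_{\mathrm{free}}}
\newcommand{\Xs}{\boldsymbol{X}_{\mathrm{init}}}
\newcommand{\Xg}{\boldsymbol{X}_{\mathrm{goal}}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\bv}[1]{\|#1\|_{\mathrm{BV}}}

\title{A Short Proof of Asymptotic Optimality of the GSE$^\star$ Motion Planning Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sampling-based motion planner is asymptotically optimal if the cost of its best path converges almost surely to the optimal cost. Ramkumar, Zinage and Ghosh established this property for their generalized shape expansion planner, GSE$^\star$, using shrinking ball covers, Chernoff bounds and Poissonization. This paper gives a short deterministic proof. From their assumptions we use only that an optimal path is a limit of feasible paths with positive clearance, and that the cost is continuous at that path. The proof yields convergence of the paths in the bounded variation norm, as well as convergence of the costs. It applies to every dense sequence of samples and to all positive values of the algorithm's two parameters. The only probabilistic fact it needs is that independent uniform samples are almost surely dense.
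\end{abstract}

\section{Introduction}
Sampling-based planners search a continuous configuration space by building a graph on sampled points. A basic question about such a planner is whether the best path in its graph approaches the optimum as sampling continues. Karaman and Frazzoli \cite{kf} proved this for several roadmap planners. These include the simplified Probabilistic Road Map (sPRM), whose connection radius is fixed, and the Rapidly-exploring Random Graph (RRG), whose radius shrinks like $(\log n/n)^{1/d}$.

Another family of planners attaches a collision-free region to each vertex and connects vertices whose regions overlap. Baldini \emph{et al.} \cite{sescp} use balls, and obtain convergence to the optimum in combination with convex programming. The Generalized Shape Expansion (GSE) algorithm uses larger regions, called shapes. Ramkumar, Zinage and Ghosh \cite{rzg} added an RRG-type step to GSE and named the result GSE$^\star$. Their main theorem \cite[Theorem 2]{rzg} states that paths in the GSE$^\star$ graph converge almost surely to an optimal path in the bounded variation (BV) norm, so that GSE$^\star$ is asymptotically optimal.

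Their proof, the only one known to us, adapts the analysis of RRG. It bounds the probability that the free-space is still unexplored, covers a sequence of paths by shrinking balls, and counts empty inner balls by Poissonization. Later work on related planners offers some savings. Solovey \emph{et al.} \cite{revisit}, building on \cite{fmt}, fix the reference path and use Markov's inequality instead of Poissonization, but they keep all three stages. Janson, Ichter and Pavone \cite{jip} give a short deterministic proof for roadmaps without steering. It assumes dispersion $O(n^{-1/d})$, which independent uniform samples do not have.

We show that GSE$^\star$ requires none of the three stages. The edges created by overlapping shapes are not subject to the shrinking radius, and the shape about a point contains every free ball centred there. For a given accuracy, it therefore suffices to fix finitely many small balls along one path and wait until the samples have visited them in order. No estimate of the waiting time is needed. Under the assumptions of \cite{rzg} on the optimal path and the cost, this proves their theorem for every dense sample sequence, with no lower bound on the radius constant.

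The ingredients have clear precedents. Chains of balls along a path go back to Kavraki, Kolountzakis and Latombe \cite{kkl}, and optimality at a fixed radius is the sPRM result of \cite{kf}. The closest argument is the completeness proof for Rapidly-exploring Random Trees by Kleinbort \emph{et al.} \cite[Lemma 1]{kleinbort}, from which we take the treatment of the nearest vertex. Our contribution is to observe that, for shape expansion, this kind of completeness argument already gives optimality.

Section \ref{sec:problem} fixes the setting. Section \ref{sec:alg} describes the algorithm, and Section \ref{sec:proof} contains the whole proof. Section \ref{sec:radius} is a supplement on paths that use only the RRG-type edges, and Section \ref{sec:conclusion} concludes.

\section{Problem Description}\label{sec:problem}
\subsection{Path Planning Problem}
Let $\Xf\subseteq[0,1]^d$ be the open set left free by finitely many closed obstacles, and let $\Xs,\Xg\in\Xf$. We write $\B_r(x)$ for an open Euclidean ball, $\mu$ for Lebesgue measure, and $\zeta_d$ for the volume of the unit ball.

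\begin{definition}
A \emph{path} is a continuous map $\sigma:[0,1]\to[0,1]^d$ whose total variation $\TV(\sigma)$, that is, its length, is finite. It is \emph{feasible} if it runs from $\Xs$ to $\Xg$ within $\Xf$. It has \emph{strong $\delta$-clearance} if $\B_\delta(\sigma(t))\subseteq\Xf$ for every $t$. We call a feasible path \emph{robust} if it has strong $\delta$-clearance for some $\delta>0$.
\end{definition}

Convergence of paths always refers to the norm
\[
\bv{f}=\TV(f)+\int_0^1\|f(t)\|\,dt .
\]
Let $c$ be a nonnegative cost function, with infimum $c^\star$ over the feasible paths. Throughout, we assume that there is a path $\sigma^\star$ with the following properties.
\begin{itemize}
\item[(A1)] Some sequence of robust paths converges to $\sigma^\star$.
\item[(A2)] If feasible paths $\pi_j$ converge to $\sigma^\star$, then $c(\pi_j)\to c^\star$.
\end{itemize}
Both follow from the hypotheses of \cite[Section II-A]{rzg}. Property (A2) is assumed there directly. The weak clearance assumed there is a BV-continuous homotopy $\psi$ with $\psi(0)=\sigma^\star$ and $\psi(\alpha)$ robust for $\alpha>0$, so the paths $\psi(1/j)$ give (A1).

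\subsection{Asymptotic Optimality}
Let $G_n=(\mathbb{V}_n,\mathbb{E}_n)$ be the graph after $n$ iterations, with edges drawn as straight segments. Let $\mathfrak{P}_n$ be the set of feasible paths that follow a finite sequence of its edges, with any parametrization.\footnote{Edges can be traversed in both directions. They are written in \cite{rzg} as pairs (old vertex, new vertex), but this cannot restrict travel, since the goal is present from the start.} Define
\[
Y_n=\inf_{\pi\in\mathfrak{P}_n}c(\pi),\qquad
D_n(\sigma)=\inf_{\pi\in\mathfrak{P}_n}\bv{\sigma-\pi},
\]
with $\inf\emptyset=\infty$. The planner is \emph{asymptotically optimal} if $Y_n\to c^\star$ almost surely when its samples $x_1,x_2,\dots$ are independent and uniform in $\Xf$.

\subsection{Problem Statement}
Theorem 2 of \cite{rzg} concerns a sequence of robust paths $\sigma_n\to\sigma^\star$ and the paths $\sigma_n'$ in $G_n$ closest to them. Under a lower bound on the radius constant, it asserts that $\bv{\sigma_n-\sigma_n'}\to0$ almost surely, and asymptotic optimality follows.

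We prove both conclusions, allowing any sequence $\sigma_n\to\sigma^\star$. To avoid assuming that a closest path exists, we let $\sigma_n'$ be any member of $\mathfrak{P}_n$ with
\begin{equation}\label{eq:closest}
\bv{\sigma_n-\sigma_n'}\le D_n(\sigma_n)+1/n .
\end{equation}

\section{GSE$^\star$ Algorithm}
\subsection{Description of the Algorithm}\label{sec:alg}
\subsubsection{Generalized shape}
Given a point $x\in\Xf$, number the obstacles so that their distances from $x$ satisfy $\rho_1\le\dots\le\rho_m$. Obstacle $i$ determines an open circular cone $K_i$ with apex $x$. Its axis points to a nearest point of the obstacle, and its half-angle is the largest angle that the obstacle makes with this axis. The shape $\Sh_x$ computed by \cite[Algorithm 2]{rzg} consists of $x$ and all points $y$ such that either
\begin{itemize}
\item $y$ lies in none of the cones, or
\item $\|y-x\|\le\rho_i$ for the first $i$ with $y\in K_i$.
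\end{itemize}
A free ball centred at $x$ has radius at most $\rho_i$ for every $i$. Hence
\begin{equation}\label{eq:shape}
\B_r(x)\subseteq\Xf\quad\Longrightarrow\quad\B_r(x)\subseteq\Sh_x .
\end{equation}
We need no other property of the shapes.

\subsubsection{Growth of the graph}
GSE$^\star$ \cite[Algorithm 3]{rzg} has a step size $\eta>0$ and a radius constant $\gamma>0$. It starts with $\mathbb{V}_0=\{\Xs,\Xg\}$ and no edges, and it never deletes a vertex or an edge. Iteration $n$ consists of the following steps, where the line numbers refer to \cite{rzg}.

\emph{Sampling (Lines 5--8).} Draw $x_n$ and find a vertex $u_n\in\mathbb{V}_{n-1}$ nearest to it.

\emph{Shape step (Lines 9, 11--16).} If $x_n\in\Sh_{u_n}$, put $w_n=x_n$. Otherwise let $w_n$ be the point where the segment $[u_n,x_n]$ leaves $\Sh_{u_n}$. Add $w_n$ as a vertex, and join it to every $v\in\mathbb{V}_{n-1}$ such that
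\begin{equation}\label{eq:edge}
\Sh_v\cap\Sh_{w_n}\cap[v,w_n]\ne\emptyset .
\end{equation}

\emph{Radius step (Lines 10, 13, 17--23).} Add a vertex $y_n$ obtained by steering from $u_n$ towards $x_n$ by at most $\eta$. In particular, $y_n=x_n$ if $\|x_n-u_n\|<\eta$. Join $y_n$ to every vertex in $\Sh_{y_n}\cap\B_{r_n}(y_n)$, where
\[
r_n=\min\bigl\{\gamma(\log|\mathbb{V}_n|/|\mathbb{V}_n|)^{1/d},\,\eta\bigr\}.
\]

The iteration ends by reporting a least-cost path in $G_n$.

\subsection{Asymptotic Optimality of the GSE$^\star$ Algorithm}\label{sec:proof}
The first lemma says that a sample which is close to the graph, compared with its distance from the obstacles, is inserted unchanged and connected.

\begin{lemma}\label{lem:join}
Suppose that $\B_{2a}(x_n)\subseteq\Xf$ and that $\B_a(x_n)$ contains a vertex of $G_{n-1}$. Then $x_n\in\mathbb{V}_n$, and $x_n$ is joined by a collision-free edge to every vertex of $G_{n-1}$ in $\B_a(x_n)$.
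\end{lemma}
\begin{proof}
For each such vertex $v$ we have
\[
[v,x_n]\subseteq\B_a(v)\subseteq\B_{2a}(x_n)\subseteq\Xf ,
\]
so $x_n\in\Sh_v$ by \eqref{eq:shape}. The nearest vertex $u_n$ is one of these vertices, so $w_n=x_n$. For each such $v$, the intersection in \eqref{eq:edge} now contains $x_n$.
\end{proof}

The second lemma is the standard approximation of a rectifiable curve by polygons. Let $\sigma$ be a path of length $L$, and let $s(t)$ be the fraction of its length covered by time $t$ (put $s(t)=t$ if $L=0$). Then $s$ is continuous and nondecreasing, and $\sigma=\tau\circ s$ for an $L$-Lipschitz map $\tau$ on $[0,1]$. The \emph{polygon through} $v_0,\dots,v_k$ will mean $p\circ s$, where $p(i/k)=v_i$ and $p$ is affine on each interval $[(i-1)/k,i/k]$.

\begin{lemma}\label{lem:polygon}
There are numbers $\omega_k\to0$, depending only on $\sigma$, such that the polygon $\pi$ through any points $v_0=\sigma(0),v_1,\dots,v_k=\sigma(1)$ satisfies
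\[
\bv{\pi-\sigma}\le\omega_k+4\sum_{i=1}^{k-1}\|v_i-\tau(i/k)\| .
\]
\end{lemma}
\begin{proof}
Let $\tau_k$ be the piecewise affine interpolant of $\tau$ at the times $i/k$, and put
\[
\omega_k=2\TV(\tau_k-\tau)=2\int_0^1\|\dot\tau_k(t)-\dot\tau(t)\|\,dt .
\]
For irrational $t$, the vector $\dot\tau_k(t)$ is a difference quotient of $\tau$ over an interval of length $1/k$ containing $t$. It tends to $\dot\tau(t)$ wherever this derivative exists, which is almost everywhere because $\tau$ is Lipschitz. The integrand is at most $2L$, so $\omega_k\to0$ by dominated convergence.

The function $\pi-\sigma=(p-\tau)\circ s$ vanishes at $0$, so its supremum norm is at most its variation. Therefore
\[
\bv{\pi-\sigma}\le2\TV(p-\tau)\le\omega_k+2\TV(p-\tau_k).
\]
Finally, $p-\tau_k$ is piecewise affine with nodal values $v_i-\tau(i/k)$. Its variation is thus at most twice the sum of their norms.
\end{proof}

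Call the sample sequence \emph{dense} if it visits every open ball contained in $\Xf$ infinitely often.

\begin{theorem}\label{thm:main}
Assume (A1) and (A2), and run GSE$^\star$ with any $\gamma,\eta>0$ on a dense sample sequence. Then $\mathfrak{P}_n\neq\emptyset$ for all large $n$. For every sequence of paths $\sigma_n\to\sigma^\star$, and $\sigma_n'$ as in \eqref{eq:closest},
\[
\bv{\sigma_n-\sigma_n'}\to0,\qquad c(\sigma_n')\to c^\star,\qquad Y_n\to c^\star .
\]
For independent uniform samples, these conclusions hold with probability one.
\end{theorem}
\begin{proof}
We first show that
\begin{equation}\label{eq:key}
D_n(\sigma)\to0\quad\text{for every robust path }\sigma .
\end{equation}
Let $\sigma=\tau\circ s$ have length $L$ and strong $3a$-clearance, with $a>0$. Fix any $k\ge2$ with $(L+2)/k<a$. The balls
\[
B_i=\B_{1/k^2}(\tau(i/k)),\qquad 1\le i\le k-1,
\]
lie in $\Xf$. By density, there are times $n_1<\dots<n_{k-1}$ with $v_i:=x_{n_i}\in B_i$. Put $v_0=\Xs$ and $v_k=\Xg$. Then, for $1\le i\le k$,
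\begin{gather*}
\|v_i-v_{i-1}\|\le L/k+2/k^2<a,\\
\B_{2a}(v_i)\subseteq\B_{3a}(\tau(i/k))\subseteq\Xf .
\end{gather*}
Apply Lemma \ref{lem:join} at the times $n_1,\dots,n_{k-1}$ in turn. At time $n_i$ the point $v_{i-1}$ is already a vertex, so $v_i$ becomes a vertex and is joined to it. At time $n_{k-1}$ the lemma also joins $v_{k-1}$ to $v_k\in\mathbb{V}_0$. The polygon through $v_0,\dots,v_k$ therefore belongs to $\mathfrak{P}_n$ for all $n\ge n_{k-1}$. By Lemma \ref{lem:polygon},
\[
\limsup_{n\to\infty}D_n(\sigma)\le\omega_k+4/k .
\]
Letting $k\to\infty$ proves \eqref{eq:key}. Since a robust path exists, $\mathfrak{P}_n$ is eventually nonempty.

Now let $\sigma_n\to\sigma^\star$. For any robust $\sigma$ we have $D_n(\sigma_n)\le\bv{\sigma_n-\sigma}+D_n(\sigma)$, and hence
\[
\limsup_{n\to\infty}D_n(\sigma_n)\le\bv{\sigma^\star-\sigma}.
\]
By (A1) the right side can be made arbitrarily small. Thus $\bv{\sigma_n-\sigma_n'}\to0$, so $\sigma_n'\to\sigma^\star$. By (A2), $c^\star\le Y_n\le c(\sigma_n')\to c^\star$.

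Finally, independent uniform samples are almost surely dense. Indeed, for each $N$ and each ball in $\Xf$ with rational centre and radius, the probability that all samples after time $N$ miss the ball is zero, and there are only countably many such events.
\end{proof}

\begin{obs}
For independent uniform samples, the construction also gives the exponential decay noted in \cite[Observation 2]{rzg}. Given $\epsilon>0$, choose $\sigma$ and $k$ in the proof so that $\bv{\sigma-\sigma^\star}+\omega_k+4/k<\epsilon$. As in \cite{revisit}, assign consecutive time windows to the balls $B_i$, here of length $\lfloor n/k\rfloor$. Each ball is visited during its window, except on an event of probability at most
\[
k\left(1-\frac{\zeta_d}{k^{2d}\mu(\Xf)}\right)^{\lfloor n/k\rfloor}.
\]
Outside this event $D_n(\sigma^\star)<\epsilon$, and consequently $\bv{\sigma_n'-\sigma^\star}<\epsilon+2\bv{\sigma_n-\sigma^\star}+1/n$.
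\end{obs}

\begin{obs}
The proof is unaffected by the vertices and edges added outside the shape step. It therefore also applies to plain GSE as listed in \cite[Algorithm 1]{rzg}, which runs for all $n$ iterations. The non-optimality asserted in \cite[Theorem 1]{rzg} cannot hold for that listing under (A1) and (A2). The argument given for it lets GSE end once the goal is reached (see the last paragraph of the proof of \cite[Lemma 1]{rzg}), so it concerns a version that stops at its first solution. GSE$^\star$ has no such stopping rule.
\end{obs}

\subsection{Analysis of Paths Formed by Radius Edges}\label{sec:radius}
The proof in \cite{rzg} builds its paths from the edges of the radius step. Theorem \ref{thm:main} does not need those edges, but Lemma \ref{lem:polygon} shortens their analysis as well. In this supplement, unlike in the theorem, we require random samples and a lower bound on $\gamma$.

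\begin{prop}
Assume (A1) and (A2), and let the samples be independent and uniform. Put $\kappa=\zeta_d/\mu(\Xf)$, and suppose that $\kappa\gamma^d>2\cdot3^d/d$. Then the conclusions of Theorem \ref{thm:main} hold almost surely even if $\mathfrak{P}_n$ is restricted to paths formed by edges of the radius step.
\end{prop}
\begin{proof}
It suffices to prove \eqref{eq:key} almost surely for each of the countably many paths in (A1). Let $\sigma=\tau\circ s$ be one of them, with length $L$ and strong $\delta$-clearance. For large $n$ put
\[
R=\gamma\left(\frac{\log(2n+2)}{2n+2}\right)^{1/d},\qquad
k=\left\lceil\frac{3(L+1)}{R}\right\rceil .
\]
For $0<i<k$, let $v_i$ be the point nearest to $\tau(i/k)$ among the $N=n-\lfloor\sqrt n\rfloor$ samples $x_j$ with $\sqrt n<j\le n$, and let $e_i=\|v_i-\tau(i/k)\|$. Again put $v_0=\Xs$ and $v_k=\Xg$. For $t\le\delta$ we have $\mathbb{P}(e_i\ge t)\le\exp(-\kappa Nt^d)$. Hence
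\begin{align*}
\mathbb{P}\bigl(\max_i e_i\ge R/3\bigr)&\le k\exp\bigl(-\kappa N(R/3)^d\bigr)\\
&=n^{1/d-\kappa\gamma^d/(2\cdot3^d)+o(1)},\\
\mathrm{E}\sum_i\min(e_i,\delta)&\le k\int_0^\infty\exp(-\kappa Nt^d)\,dt\\
&=O\bigl((\log n)^{-1/d}\bigr).
\end{align*}
Both bounds tend to zero, so both are summable along some subsequence of values of $n$. Almost surely, along this subsequence, $\max_ie_i<R/3$ eventually and $\sum_ie_i\to0$.

The construction in Theorem \ref{thm:main} almost surely gives a time $T$ at which every point of $\sigma$ is within $\eta/2$ of a vertex. Take $n$ in the subsequence so large that $\sqrt n>T$, $R<\min(\eta,\delta/2)$ and $\max_ie_i<R/3$. Each sampled $v_i$ is at distance less than $\eta$ from $\mathbb{V}_T$, so the radius step inserts it unchanged. For $j\le n$ we have $2\le|\mathbb{V}_j|\le2n+2$, and thus $r_j\ge R$. Moreover, $\|v_i-v_{i-1}\|<R$ and $\B_R(v_i)\subseteq\Xf$. By \eqref{eq:shape}, the later of any two distinct consecutive points is joined to the earlier one by a collision-free radius edge.

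Lemma \ref{lem:polygon} now gives $D_n(\sigma)\le\omega_k+4\sum_ie_i\to0$ along the subsequence. Since $D_n(\sigma)$ is nonincreasing in $n$, the whole sequence tends to zero.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
A generalized shape contains the free balls about its centre, so a dense sample sequence eventually builds an arbitrarily accurate polygonal copy of every robust path. Under (A1) and (A2), this proves the BV convergence and asymptotic optimality of GSE$^\star$ for all positive parameter values. The radius step is not needed for convergence. How much it speeds up convergence is a separate question, which the present analysis leaves open.

\end{document}
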